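# The Price of Memory in Online Locally Private Quantile Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator estimates the $\tau$-quantile of a density on $[0,1]$ under $\epsilon$-Local Differential Privacy (LDP). She queries each of $n$ users at most once, may read a clock, and keeps $(\frac12+\gamma)\log_2 n$ bits between users. For fixed $\epsilon$, we study the local asymptotic minimax width of a confidence interval over sup-norm neighborhoods of a continuous positive density. For protocols that apply randomized response to yes/no inquiries, we determine this width exactly. The efficient standard deviation $\sigma_\tau$ is replaced by

$$\sigma_\tau+\frac{1/g-1}{2\sinh(\epsilon/2)},\qquad g=\min\{2\gamma,1\}.$$

For arbitrary sequential $\epsilon$-LDP mechanisms, the second term is correct within a factor $e^{\epsilon/2}$. Thus the root-$n$ rate requires barely more bits than the answer itself, whereas full efficiency requires twice as many. Protocols that only compare the data with thresholds lose the root-$n$ rate as soon as they have $o(n)$ memory states.

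## 1. Introduction

Local privacy lets a curator learn from people who do not trust her. Online computation lets her do so without accumulating their reports. Liu, Hu, Ding, Jiang and Kong (2023) combined the two for quantiles. Their algorithm asks each user a randomized comparison, stores four real numbers, and produces a self-normalized confidence interval. They also showed that its variance is optimal for the median among protocols based on binary inquiries. Later work treats anytime-valid inference (Cai et al., 2026), quantile regression (Liu & Hu, 2026a), many quantiles (Liu & Hu, 2026b), and finite domains (Aamand et al., 2025).

Statistical optimality has since been studied in general (Steinberger, 2024), but without a storage constraint. A count of real registers does not provide one, since a single real number can encode the whole transcript. We therefore ask how short a confidence interval can be when storage is counted in bits.

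Finite-memory inference goes back to Hellman & Cover (1970) and Leighton & Rivest (1986); see Berg et al. (2023) for a survey. Braverman et al. (2020, 2021) proved that testing a small coin bias requires polynomially many states. Closest to our question, Wu et al. (2026) show that, without privacy and with a public clock, $S$ states estimate a scalar mean with squared error of order $n^{-1}+S^{-2}$. Space bounds for private algorithms with a trusted curator appear in Alabi et al. (2022) and Epasto et al. (2026). We know of no earlier storage lower bound for locally private quantiles.

A quantile presents a difficulty that a mean does not. The curator must remember where to ask while she counts the replies, and each task takes about $\frac12\log_2 n$ bits. We show that she can forget most of the location while counting, and we compute what this costs.

Our contributions, all for fixed $\epsilon$ and a free clock, are the following.

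- **Achievability.** For densities bounded above and below, we construct a binary-inquiry protocol that attains the root-$n$ rate with $n^{1/2+\gamma}$ states, for every $\gamma>0$. When the density is continuous at the quantile, it also gives a confidence interval without knowing that density.
- **The exact efficiency curve.** Over sup-norm neighborhoods, with no smoothness imposed, its width is optimal among binary-inquiry protocols, for every $\tau$, $\epsilon$ and $\gamma$.
- **General mechanisms.** No sequential LDP mechanism reduces the memory penalty by more than a factor $e^{\epsilon/2}$. In particular, none is efficient with $n^{1-c}$ states for any $c>0$.
- **Comparisons.** Protocols that ask only comparisons need order $n$ states to reach the root-$n$ rate at all.

Several ingredients are borrowed. Our algorithm uses prefix hashing (Bassily et al., 2017), hierarchical range decomposition (Cormode et al., 2019), and noisy bisection (Karp & Kleinberg, 2007). Our lower bound refines the Gaussian comparison that Liu et al. (2023) drew from Dong et al. (2022). Its energy estimate adapts the "spread" argument from the maximum overhang problem (Paterson et al., 2009). The hard instances come from the Hilbert transform, and Zygmund's exponential inequality supplies the sharp constant. Related logarithmic obstructions for non-interactive threshold queries appear in Edmonds et al. (2020).

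Section 2 defines the model and Section 3 gives the algorithms and theorems. Section 4 evaluates the resulting formula. All proofs are in the appendix.

## 2. Preliminaries

### 2.1 Local Differential Privacy with Bounded Storage

Users hold i.i.d. values $X_1,\dots,X_n\in[0,1]$ with distribution function $F$, density $f$ and $\tau$-quantile $Q$. For a set $C$ we write $F(C)$ for its probability. Fix $\tau\in(0,1)$ and $\epsilon>0$, and put $r=\tanh(\epsilon/2)$.

**Definition 2.1.** An *$S$-state protocol* is a chain $W_0,\dots,W_n$ in $\{1,\dots,S\}$ with $W_0$ fixed. The state $W_t$ is drawn from a kernel $P_t(\cdot\mid W_{t-1},X_t)$ satisfying

$$P_t(y\mid w,x)\le e^\epsilon P_t(y\mid w,x')\quad\text{for all }y,w,x,x'.$$

The output is a function of $W_n$.

Every sequentially interactive $\epsilon$-LDP protocol whose curator retains $S$ states between users has this form. The time $t$, fresh randomness, and computation within one step are free.

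**Definition 2.2.** In a *binary-inquiry protocol*, the curator chooses a set $C$, possibly at random, from $t$ and her state. The user replies $\mathbf 1_{X_t\in C}$ with probability $r$ and with a fair coin otherwise. The curator then updates her state. In a *comparison protocol*, $C$ is always a half-line.

A reply equals $1$ with probability $\frac{1-r}2+rF(C)$ and is $\epsilon$-LDP. Binary-inquiry protocols are the class for which Liu et al. (2023) studied optimality, and their algorithm asks comparisons.

### 2.2 Notations

Let $\mathcal D_\kappa$ be the set of distributions with $\kappa^{-1}\le f\le\kappa$ on $[0,1]$. Let $\Phi$ be the standard normal distribution function and $z_\beta=\Phi^{-1}(\beta)$. Put

$$v_0=\frac{1-r^2}4,\qquad v_1=\frac{1-r^2(2\tau-1)^2}4,\qquad \sigma_\tau=\frac{\sqrt{v_1}}r,$$

$$\Gamma=e^\epsilon-1,\qquad \Gamma_0=2\sinh(\epsilon/2)=\frac r{\sqrt{v_0}}.$$

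The asymptotic variance in Liu et al. (2023) is $\sigma_\tau^2/f(Q)^2$. For $\gamma>0$ define

$$g=\min\{2\gamma,1\},\qquad \sigma(\gamma)=\sigma_\tau+\frac{1/g-1}{\Gamma_0}.$$

Constants $C$ and $K$ may depend on fixed parameters, but never on $n$, on the accuracy level, or on $F\in\mathcal D_\kappa$.

## 3. Algorithm and Main Results

### 3.1 Algorithm

The construction is recursive. It calls a coarser version of itself to recompute digits that it has erased.

**Definition 3.1.** An exponent $a\ge1$ is *admissible* if there is a constant $C$ with the following property. For all integers $J\ge1$ and all $\nu\ge1$, some binary-inquiry routine $\mathrm{Locate}$ uses at most $C\nu4^J$ users and $C\nu^C2^{aJ}$ states, and for every $F\in\mathcal D_\kappa$ it returns a point within $2^{-J}$ of $Q$ with probability at least $1-e^{-\nu}$.

We first explain how to estimate $F(q)$ without storing $q$. Fix integers $1\le k<M$ and $1\le\ell<M$, and put $m=M-\ell$. Let $P\ge2$ be a power of two, $p=1/P$, and $b=P^e$ with $e\ge1$. Write $d_j(x)$ for the $j$th base-$b$ digit of $x$. Inside inner products, we identify digits with vectors in $\mathbb F_P^e$.

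Let $q\in b^{-M}\mathbb Z\cap[0,1)$ be close to $Q$. Its *record* consists of its last $\ell$ digits and the residues of $\lfloor b^iq\rfloor$, $1\le i\le m$, modulo a constant $K_0$. The record together with a coarse estimate of $Q$ determines the leading digits of $q$.

The interval $[0,q)$ is the disjoint union of the sets

$$T_j=\{x:\ d_i(x)=d_i(q)\text{ for all }i<j,\ \ d_j(x)<d_j(q)\},\qquad 1\le j\le M.$$

A *window* $A$ is one of the $M$ cyclic intervals of length $k$ in $\{1,\dots,M\}$. Put $T_A=\bigcup_{j\in A}T_j$. Each index lies in $k$ windows, so

$$\sum_AF(T_A)=kF(q).\tag{1}$$

Let $j(x)$ be the first $j\in A$ with $d_j(x)\ne d_j(q)$. Let $H_A$ be the set of $x$ such that $j(x)$ exists, $d_{j(x)}(x)<d_{j(x)}(q)$, and $d_i(x)=d_i(q)$ for $m<i<j(x)$. For $u=(u_1,\dots,u_m)\in(\mathbb F_P^e)^m$, the inquiry $C(A,u)$ contains the points $x\in H_A$ with

$$\sum_{i\le\min\{m,\,j(x)-1\}}\big(\langle u_i,d_i(x)\rangle-\langle u_i,d_i(q)\rangle\big)=0.\tag{2}$$

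With probability $p$, decided by a fresh coin for each user, it also contains the whole complement of $H_A$.

To ask this inquiry, the curator needs only the record, the digits indexed by $A$, and the $m$ field elements $\langle u_i,d_i(q)\rangle$. The clock supplies $A$ and $u$.

The following algorithm has positive integer weights $c_A$ and a size parameter $B$. The modulus $N$ and the rounding units $U_i$ are powers of two specified in Appendix A.1.

> **Algorithm 1 (Forgetful Counter).** Input: the record of $q$.
>
> For each window $A$, start a counter $y=0$ modulo $c_AN$. Run through all $u$ in odometer order, with $u_1$ changing fastest. For each $u$:
>
> 1. Let $i$ be the largest index at which $u$ changed, with $i=m$ for the first $u$. Round $y$ at random, without bias, to an adjacent multiple of $U_i$.
> 2. Run $\mathrm{Locate}$ to accuracy $b^{-i}$ on new users, and recover $d_1(q),\dots,d_i(q)$.
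> 3. Update $\langle u_{i'},d_{i'}(q)\rangle$ for $i'\le i$. At the first $u$, also store the digits indexed by $A$. Erase the other recovered digits.
> 4. Ask $C(A,u)$ of $c_AB/b^m$ new users, adding their replies to $y$.
>
> At the end of the window, round $y$ to a multiple of $U_{m+1}$ and keep it as $y_A$.
>
> Let $\Xi$ be the representative in $[-N/2,N/2)$, modulo $N$, of
> $$\sum_A y_A/c_A-B\left\{M\left(\tfrac{1-r}2+rp\right)+r(1-p)k\tau\right\}.$$
> Return $\widehat Y=\Xi/(Br(1-p)k)$.

Rounding frees the memory that $\mathrm{Locate}$ needs. Coarse digits are recomputed often and need little room. Fine digits are recomputed rarely, so the counter can then be rounded heavily.

**Lemma 3.2.** Let $a$ be admissible. Fix $k,\ell,M,P,(c_A)$, $D\ge1$ and $\xi\in(0,1)$. Suppose that $F\in\mathcal D_\kappa$, that $|q-Q|\le Db^{-M}$, and that $B$ is a multiple of $b^m$ with $D^{-1}\le B/b^{2M}\le D$.

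Then Algorithm 1 uses at most $B\sum_Ac_A+Cb^{2M-1}\log b$ users and at most

$$Cb^{\,k+\ell+\max\{M,\ am+1\}}$$

states. It preserves the record, and its output takes at most $C$ values. With probability at least $1-\xi$,

$$\widehat Y=F(q)-\tau+G+R,\qquad |R|\le\xi b^{-M}.$$

Here $G$ is a sum of independent centered terms, each bounded by $C/B$, and

$$\frac1{CB}\le\operatorname{Var}G\le\frac1{B\,(r(1-p)k)^2}\sum_A\frac{\pi_A(1-\pi_A)}{c_A},\tag{3}$$

where $\pi_A=\frac{1-r}2+r\{p+(1-p)F(T_A)\}$.

*Proof.* See Appendix A.1.

### 3.2 Consistency

Using the sign of $\widehat Y$ in a bisection gives a new $\mathrm{Locate}$ routine with a smaller exponent. Iterating this step yields the following result.

**Theorem 3.3.** Every $a>1$ is admissible. In particular, for every $\gamma>0$, a binary-inquiry protocol with $n^{1/2+\gamma}$ states attains the rate $n^{-1/2}$ in probability, uniformly over $\mathcal D_\kappa$.

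*Proof.* See Appendix A.2.

### 3.3 Gaussian Tail Bounds and Inference

> **Algorithm 2 (Main Algorithm).**
>
> 1. Run $\mathrm{Locate}$ on a small fraction of the users to obtain $q$.
> 2. Run Algorithm 1 at $q+H$ on another small fraction, where $H$ is a large multiple of $n^{-1/2}$. Let $\hat f$ be its output divided by $H$, clipped to $[\kappa^{-1},\kappa]$. Recover $q$.
> 3. Run Algorithm 1 at $q$ on nearly all remaining users to obtain $\widehat Y$. Recover $q$.
> 4. Return $\hat f$ and $\widehat Q=q-\widehat Y/\hat f$.

**Theorem 3.4.** Fix $\kappa>1$, $\gamma>0$ and $\xi>0$. There are $\zeta_0>0$ and parameters of Algorithm 2, depending only on $(r,\tau,\kappa,\gamma,\xi)$, such that it uses at most $n$ users and $n^{1/2+\gamma}$ states for large $n$, and the following holds.

Fix $\rho>0$, and consider all $F\in\mathcal D_\kappa$ with $|f(x)-f(Q)|\le\zeta_0$ for $|x-Q|\le\rho$. For large $n$, uniformly over these $F$, both signs, and $x\ge0$,

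$$\mathbb P\left(\pm\sqrt n\,f(Q)(\widehat Q-Q)>x\right)\le1-\Phi\!\left(\frac{x}{\sigma(\gamma)}\right)+\xi,\qquad \mathbb P\left(\left|\frac{\hat f}{f(Q)}-1\right|>\xi\right)\le\xi.$$

*Proof.* See Appendix A.3.

Consequently, the interval $\widehat Q\pm z_{1-\alpha}\sigma(\gamma)/(\hat f\sqrt n)$ misses on each side with probability at most $\alpha+O(\xi)$. This applies, for large $n$, to every density in $\mathcal D_\kappa$ that is continuous at its quantile.

### 3.4 Discussion of Optimality

Fix $\alpha\in(0,\frac12)$ and a continuous positive density $f_0$ on $[0,1]$ with $\tau$-quantile $Q_0$. For $0<\zeta<\min f_0$, let $\mathcal F_\zeta$ contain all densities with $\sup|f-f_0|\le\zeta$.

Following the equal-tailed criterion of Huber (1968), let $\delta(n,S,\zeta)$ be the infimum of those $\delta$ for which some $S$-state protocol in the class under consideration satisfies

$$\mathbb P(\widehat Q>Q+\delta)\le\alpha\quad\text{and}\quad\mathbb P(\widehat Q<Q-\delta)\le\alpha\qquad\text{for all }f\in\mathcal F_\zeta.$$

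Define

$$\underline\sigma(\gamma)=\lim_{\zeta\downarrow0}\liminf_{n\to\infty}\frac{f_0(Q_0)\sqrt n}{z_{1-\alpha}}\,\delta\big(n,\lfloor n^{1/2+\gamma}\rfloor,\zeta\big),$$

and define $\overline\sigma(\gamma)$ in the same way with $\limsup$.

**Theorem 3.5 (Main theorem).** Fix $\epsilon>0$, $\tau\in(0,1)$ and $\gamma>0$.

(a) For binary-inquiry protocols,

$$\underline\sigma(\gamma)=\overline\sigma(\gamma)=\sigma_\tau+\frac{1/g-1}{2\sinh(\epsilon/2)}.$$

(b) For all protocols of Definition 2.1,

$$\sigma_\tau+\frac{1/g-1}{e^\epsilon-1}\ \le\ \underline\sigma(\gamma)\ \le\ \overline\sigma(\gamma)\ \le\ \sigma_\tau+\frac{1/g-1}{2\sinh(\epsilon/2)}.$$

*Proof.* See Appendix A.5.

In both classes, efficiency holds exactly when $\gamma\ge\frac12$. The value $\sigma_\tau$ at that endpoint agrees with unconstrained efficiency theory, and we do not claim it as new.

As $\epsilon\downarrow0$, both bounds in (b) are asymptotic to $\sigma_\tau/g$. Under strong privacy, the best relative efficiency of any sequential mechanism is therefore $\min\{4\gamma^2,1\}$. As $\epsilon\to\infty$ the penalty vanishes, so it arises from privacy and limited memory together.

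The intermediate regime requires inquiries richer than comparisons.

**Theorem 3.6.** Fix $\zeta$ and consider comparison protocols. If $S_n=o(n)$, then $\sqrt n\,\delta(n,S_n,\zeta)\to\infty$. Conversely, $O(n)$ states suffice for $\delta=O(n^{-1/2})$.

*Proof.* See Appendix A.6.

Both lower bounds rest on the next lemma. It says that a protocol cannot benefit from its more informative states unless there are about $n^{3/2}$ such time–state pairs, even if it visits them at every step.

**Lemma 3.7.** Under two hypotheses $\pm$, let $W_0,\dots,W_n$ be a finite Markov chain with $W_0$ fixed and transition probabilities $p_{t,w}(y)(1\pm s_{t,w}(y))$. Suppose that $|s_{t,w}(y)|\le D/\sqrt n\le\frac12$ everywhere. Suppose also that

$$\sum_yp_{t,w}(y)s_{t,w}(y)^2\le\mu^2/n$$

for all but $N_*$ *exceptional* pairs $(t,w)$. Then, for every $v>0$, the total variation distance between the two laws of $W_n$ is at most

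$$2\Phi\big(\sqrt{\mu^2+v}\big)-1+C\left(n^{-1/2}+\sqrt{N_*/n^{3/2}}\right),$$

where $C$ depends only on $D$, $\mu$ and $v$.

*Proof.* See Appendix A.4.

## 4. Numerical Illustration

For the median, Theorem 3.5(a) multiplies the efficient width by $1+(1/g-1)\sqrt{1-r^2}$. The table evaluates this factor at the response rates used by Liu et al. (2023).

| Stored bits | $r=0.25$ | $r=0.5$ | $r=0.9$ |
|---|---|---|---|
| $\frac58\log_2n$ | 3.90 | 3.60 | 2.31 |
| $\frac34\log_2n$ | 1.97 | 1.87 | 1.44 |
| $\frac78\log_2n$ | 1.32 | 1.29 | 1.15 |
| $\log_2n$ | 1 | 1 | 1 |

These are limiting values, not simulation results. Our construction has large constants, and we make no claim about its performance at moderate $n$.

## 5. Conclusion and Future Works

We determined how storage limits the efficiency of locally private quantile inference with binary inquiries. The first $\frac12\log_2n$ bits hold a counter. The remaining bits hold a fraction $g$ of the digits of the quantile, and that fraction sets the interval width.

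The factor $e^{\epsilon/2}$ in the penalty for general mechanisms remains to be closed. Smoothness assumptions make the finest digits less relevant and should change the curve. Protocols that revisit users, or that must pay for their clock, also deserve study.

## A. Proofs

### A.1 Proof of Lemma 3.2

Let $N$ be the least power of two that is at least $K_1b^M$. For $1\le i\le m+1$, let $L_i$ be the least power of two that is at least $K_2b^{(m+1-i)/2}$, and put $U_i=\max\{1,N/L_i\}$. The constants $K_1,K_2\ge1$ are chosen below. Call steps 1–3 of Algorithm 1 a *refresh of level $i$*.

**Recovering digits.** Take an integer $K_0>2(D+2)$. If $|Q'-Q|\le b^{-i}$, then

$$\big|b^iQ'-\lfloor b^iq\rfloor\big|\le D+2.$$

Hence $Q'$ and the record determine $\lfloor b^iq\rfloor$.

There are $Mb^m$ refreshes. Run each with $\nu=\log(3Mb^m/\xi)$. With probability at least $1-\xi/3$, the run coincides with an ideal run in which the correct digits are always supplied. We analyze that run. Its replies in step 4 are independent, because the inquiries do not depend on the counter.

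**The mean.** Every $x\in T_A$ belongs to $H_A$ and satisfies (2) for every $u$. If $x\in H_A\setminus T_A$, then $x$ and $q$ differ in a digit that appears in (2). The left side of (2) is then a nonzero linear form in $u$, and it vanishes for exactly a fraction $p$ of all $u$. Points outside $H_A$ are included with probability $p$.

Thus the indicator of $C(A,u)$ has average $p+(1-p)\mathbf 1_{T_A}$. If $\Sigma_A$ is the sum of the replies in window $A$, then

$$\mathbb E\Sigma_A=c_AB\pi_A,\qquad c_ABv_0\le\operatorname{Var}\Sigma_A\le c_AB\pi_A(1-\pi_A).$$

The last inequality follows from concavity of $x(1-x)$.

**Rounding.** Since $U_i$ divides $c_AN$, rounding commutes with reduction modulo $c_AN$. Therefore $y_A\equiv\Sigma_A+E_A$, where $E_A$ is a sum of conditionally centered rounding errors. A window has at most $b^{m+1-i}$ roundings at level $i$, each of variance at most $(N/L_i)^2$. It follows that

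$$\mathbb EE_A^2\le(m+1)N^2/K_2^2.$$

**Decoding.** Put $\beta=Br(1-p)k$ and

$$G=\beta^{-1}\sum_A\frac{\Sigma_A-\mathbb E\Sigma_A}{c_A},\qquad R=\beta^{-1}\sum_A\frac{E_A}{c_A}.$$

Then (3) holds. By (1),

$$\Xi\equiv\beta\,(F(q)-\tau+G+R)\pmod N.$$

We have $|\beta(F(q)-\tau)|\le D^2\kappa k\,b^M$ and $\operatorname{Var}(\beta G)\le MDb^{2M}$. By Chebyshev's inequality, we can choose $K_1$ so that $|\beta(F(q)-\tau+G)|<N/4$ with probability at least $1-\xi/3$.

Next choose $K_2$ so that $|\beta R|\le\min\{N/4,\ \xi\beta b^{-M}\}$ with probability at least $1-\xi/3$. This is possible because $N$ and $\beta b^{-M}$ are both of order $b^M$. On these two events the congruence is an equality.

**Resources.** The record, the window digits, the field elements and the completed values $y_A$ together take at most $Cb^{k+\ell}$ values. During step 4, the counter contributes a factor $Cb^M$.

During a refresh of level $i$, the counter contributes only $Cb^{(m+1-i)/2}$, and $\mathrm{Locate}$ contributes $C(\log b)^Cb^{ai}$. Their product is at most $Cb^{am+1}$. This gives the bound on states.

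The refreshes use at most

$$C\sum_{i\le m}b^{m+1-i}\,b^{2i}\log b\le Cb^{2M-1}\log b$$

users, since $m\le M-1$. Finally, each $y_A$ takes at most $c_AL_{m+1}\le C$ values. ∎

### A.2 Proof of Theorem 3.3

**Bisection.** At stage $j=0,\dots,J-1$, keep a bracket $[x,x+\eta]$ with $\eta=2^{-j}$ and $x\in(\eta/2)\mathbb Z$. Start from $[0,1]$. There are at most $2^{j+1}$ possible brackets at stage $j$.

Test on which side of $x+3\eta/8$ the quantile lies, and do the same at $x+5\eta/8$. If the first test says "left", keep the left half of the bracket. Otherwise, keep the right half if the second test says "right", and the middle half if it does not.

The new bracket contains $Q$ provided that each test at a point $q$ is correct whenever $|q-Q|\ge\eta/8$. Call a routine a *vote* if it uses $C4^j$ users and is correct with probability at least $3/4$ whenever $\eta/8\le|q-Q|\le\eta$.

Put $\nu_j=\nu+J-j+2$, and let each test take the majority of $C\nu_j$ votes. Suppose that a whole test uses $C\nu_j4^j$ users and $C\nu_j^C2^{a'j}$ states, including the storage for $q$, and fails with probability at most $2e^{-\nu_j}$. Summing over stages gives at most $C\nu4^J$ users and failure probability at most $e^{-\nu}$. The maximum number of states is at most $C\nu^C2^{a'J}$. Hence $a'$ is admissible.

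**The exponent 2.** Store $q$ in full and ask $[0,q)$ of $K4^j$ users. Subtract $K4^j(\frac{1-r}2+r\tau)$ from the sum of the replies. The result has mean $rK4^j(F(q)-\tau)$ and standard deviation at most $\sqrt K2^j$.

For large $K$, its sign is correct with probability at least $7/8$ when $|q-Q|\ge\eta/8$. When $|q-Q|\le\eta$, its absolute value is $O(2^j)$ with probability at least $7/8$. A counter modulo $C2^j$ therefore gives a vote. Thus $a=2$ is admissible, using comparisons only.

**Improving the exponent.** Let $a$ be admissible. Apply Lemma 3.2 with $k=1$, $P=2$ and $c_A=1$. Let $b\ge2$ be the least power of two with $b^M\ge8/\eta$. Then $q\in b^{-M}\mathbb Z$ and $b^M\asymp2^j$.

If $|q-Q|\ge\eta/8$, then $|F(q)-\tau|\ge b^{-M}/\kappa$. Take $B=Kb^{2M}$ with $K$ large, and take $\xi$ small. By (3), the sign of $\widehat Y$ is a vote.

To perform a test, replace $q$ by its record and collect the votes. Then recover $q$, and hence the bracket, by one call of $\mathrm{Locate}$ at accuracy $b^{-m}$ with parameter $\nu_j$. The resource bounds above hold with

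$$a'=\max\left\{1+\frac{\ell+1}M,\ \ a-\frac{(a-1)\ell-2}M\right\}.$$

Let $a_*$ be the infimum of the admissible exponents, and suppose that $a_*>1$. Choose $\ell$ with $(a_*-1)\ell\ge3$. Then choose $M>\ell$ with $1+(\ell+1)/M<a_*$. Any admissible $a<a_*+1/M$ now gives an admissible $a'<a_*$, a contradiction. Hence $a_*=1$. ∎

### A.3 Proof of Theorem 3.4

Let $\xi'>0$ be small. In this proof, constants in $O(\xi')$ depend only on $(r,\tau,\kappa,\gamma)$.

**Storage.** Take $\ell=1$. Choose $k<M$ and $a>1$ with

$$a+\frac{k+2}M<1+g,\qquad \frac Mk\le\frac1g+\xi'.$$

Let $b$ be the least power of $P$ with $b^M\ge\sqrt n$. By Theorem 3.3 and Lemma 3.2, every step uses

$$O(b^{k+2+aM})=o(n^{(1+g)/2})$$

states.

Give at most $\lambda n$ users to step 1. Take $B\sum_Ac_A\sim\lambda n$ in step 2 and $B\sum_Ac_A\sim(1-3\lambda)n$ in step 3. All refreshes and recoveries together use $o(n)$ users. We run each recovery of $q$ with failure probability at most $\xi'$.

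**Variance.** When $|q-Q|=O(n^{-1/2})$, we have $F(T_1)\to\tau$ and $F(T_j)\to0$ for $j\ge2$, uniformly in $F$. Therefore

$$\pi_A(1-\pi_A)=v_A+O(p)+o(1),$$

where $v_A=v_1$ for the $k$ windows containing $1$, and $v_A=v_0$ for the other $M-k$ windows.

Choose $c_A$ nearly proportional to $\sqrt{v_A}$, with $P$ large and $\lambda$ small. Then (3) shows that, in step 3 and for large $n$,

$$\sqrt{n\operatorname{Var}G}\le\frac{k\sqrt{v_1}+(M-k)\sqrt{v_0}}{rk}+\xi'\le\sigma(\gamma)+O(\xi').\tag{4}$$

**The preliminary estimates.** Step 1, followed by rounding to $b^{-M}\mathbb Z$, gives $|q-Q|\le K/\sqrt n$ with probability at least $1-\xi'$, for some $K\ge1$.

In step 2, take $H\in b^{-M}\mathbb Z$. By Lemma 3.2 and Chebyshev's inequality, the error in estimating $F(q+H)-\tau$ is at most $K'/\sqrt n$ with probability $1-O(\xi')$. The constant $K'$ does not depend on $H\sqrt n$, because the upper bound in (3) does not involve $D$. On this event,

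$$|\hat f-f(Q)|\le\zeta_0+\frac{\kappa K+K'}{H\sqrt n}.$$

Choose $H\sqrt n$ large but bounded, and $\zeta_0$ small, so that the right side is at most $\xi'/K$.

**The final error.** Write $F(q)-\tau=\bar f\,(q-Q)$, where $|\bar f-f(Q)|\le\zeta_0$. With probability $1-O(\xi')$,

$$\widehat Q-Q=(q-Q)\Big(1-\frac{\bar f}{\hat f}\Big)-\frac{G+R}{\hat f}=-\frac G{\hat f}+O\Big(\frac{\xi'}{\sqrt n}\Big).$$

Conditionally on the first two steps, $G$ is a sum of independent terms of size $O(1/n)$, with variance of order $1/n$. The Berry–Esseen theorem and (4) give the tail bound with error $O(\xi')+o(1)$, uniformly in $F$ and $x\ge0$. Taking $\xi'$ sufficiently small completes the proof. ∎

### A.4 Proof of Lemma 3.7

**Potentials.** Give the two hypotheses equal prior probability. For a finite experiment, let

$$Z=\mathbb P(+\mid\text{data})-\mathbb P(-\mid\text{data}),\qquad V(x)=\mathbb E|Z-x|.$$

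We call $V$ its *potential*. The total variation distance of the experiment is $V(0)$, and $V''/2$ is the law of $Z$.

Potentials are exactly the piecewise linear convex functions equal to $|x|$ outside $(-1,1)$. In particular, the maximum of two potentials is a potential. We use Blackwell's theorem for two hypotheses (Blackwell, 1953): one experiment can be simulated from another, by a kernel that does not depend on the hypothesis, if and only if its potential is pointwise no larger.

Define the energy

$$\mathcal E(V)=\int_{-1}^1(1-V'^2)\,dx\in[0,2].$$

If $\widetilde V=V+h$ is another potential and $h\ge0$, integration by parts gives

$$\mathcal E(\widetilde V)-\mathcal E(V)=\int h'^2\,dx+2\int h\,d\widetilde V'\ \ge\int h'^2\,dx.\tag{5}$$

If $h$ also vanishes outside $[z-\beta,z+\beta]$, then

$$\int h\,dx=-\int(x-z)h'\,dx\le\beta^{3/2}\Big(\int h'^2\,dx\Big)^{1/2}.\tag{6}$$

An observation with score $s$ changes the posterior from $z$ to

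$$z'=z+\frac{(1-z^2)s}{1+zs}.$$

Thus $|z'-z|\le\beta:=2D/\sqrt n$. At a non-exceptional pair,

$$\mathbb E(z'-z)=0,\qquad \mathbb E(z'-z)^2\le(1-z^2)^2\frac{\mu^2}n+O(n^{-3/2}).\tag{7}$$

**A dominating experiment.** We construct potentials $|x|=V_0\le V_1\le\dots\le V_n$, with $V_t$ at least the potential of $W_t$. Each time step has two parts.

(i) Take an experiment with potential $V_{t-1}$. Using Blackwell's theorem, simulate $W_{t-1}$ from it. Revealing this simulated state does not change the posterior. If $(t,W_{t-1})$ is non-exceptional, also draw and reveal $W_t$ under the true hypothesis.

The posterior in this enlarged experiment moves according to (7), or stays fixed. Its new potential $V$ is at least $V_{t-1}$. It also dominates the potential $U$ of the experiment that reveals $W_{t-1}$, together with $W_t$ at non-exceptional states only.

(ii) Treat the exceptional states $w$ one at a time. In the experiment defining $U$, additionally reveal $W_t$ when $W_{t-1}=w$. This splits a posterior atom at some $z$ into points of $[z-\beta,z+\beta]$ with the same mean. Hence $U$ changes only on that interval. Replace $V$ by $\max\{V,U\}$. The resulting increment $h$ of $V$ is nonnegative and vanishes outside the same interval.

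After all exceptional states have been treated, call the result $V_t$. It dominates the potential of $(W_{t-1},W_t)$, and therefore that of $W_t$.

By (5), energy never decreases in this construction. The $N_*$ increments in part (ii) consequently satisfy $\sum\int h'^2\le2$. By (6) and the Cauchy–Schwarz inequality,

$$\sum\int h\,dx\le\sqrt{2N_*\beta^3}.\tag{8}$$

**Comparison with a Gaussian experiment.** For $\omega>0$, put

$$A_\pm=\sqrt\omega\pm\frac{\operatorname{artanh}z}{\sqrt\omega},\qquad \Psi(z,\omega)=(1+z)\Phi(A_+)+(1-z)\Phi(A_-)-1.$$

This is the expected absolute posterior after starting from $z$ and observing $N(\pm\sqrt\omega,1)$. Hence $\Psi(z,\omega)\ge|z|$ and $\Psi(0,\omega)=2\Phi(\sqrt\omega)-1$.

Using $(1+z)\Phi'(A_+)=(1-z)\Phi'(A_-)$, differentiation gives

$$\partial_\omega\Psi=\tfrac12(1-z^2)^2\,\partial_z^2\Psi\ge0.$$

Gaussian decay in $\operatorname{artanh}z$ shows that the derivatives of $\Psi$ of order at most three are bounded on $[-1,1]\times[v,v+\mu^2]$.

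Put $\omega_t=v+\mu^2(1-t/n)$, and follow the expectation of $\Psi(Z,\omega_t)$ along the dominating experiment. By (7) and Taylor's formula, part (i), together with the change from $\omega_{t-1}$ to $\omega_t$, increases it by at most $Cn^{-3/2}$. An increment $h$ in part (ii) increases it by

$$\tfrac12\int\partial_z^2\Psi\cdot h\,dx\le C\int h\,dx.$$

Summing and applying (8), we obtain

$$V_n(0)\le\Psi(0,\mu^2+v)+Cn^{-1/2}+C\sqrt{N_*/n^{3/2}}.$$

Since $V_n$ dominates the potential of $W_n$, the lemma follows. ∎

### A.5 Proof of Theorem 3.5

**Upper bounds.** For small $\zeta$, the class $\mathcal F_\zeta$ satisfies the assumptions of Theorem 3.4 with fixed $\kappa$ and $\rho$. Moreover, $f(Q)\to f_0(Q_0)$ uniformly as $\zeta\downarrow0$. Apply that theorem with $x=\sigma(\gamma)z_{1-\alpha+2\xi}$, and let $\xi\downarrow0$.

**The hard pairs.** Fix $\zeta$, and let $F_0$ be the distribution function of $f_0$. Choose an interval $\Theta\subset(0,1)$ around $Q_0$, of positive length at most $\zeta$, such that for $\theta\in\Theta$ the density

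$$f_\theta=f_0\left(\frac{\tau}{F_0(\theta)}\mathbf 1_{[0,\theta]}+\frac{1-\tau}{1-F_0(\theta)}\mathbf 1_{(\theta,1]}\right)$$

is within $\zeta/2$ of $f_0$. Its $\tau$-quantile is $\theta$.

Put $\varrho=1-n^{-1/2}$ and $\Lambda=\log\frac{1+\varrho}{1-\varrho}=\frac12\log n+O(1)$. Define

$$h_0=f_\theta\left(\frac{\mathbf 1_{[0,\theta]}}\tau-\frac{\mathbf 1_{(\theta,1]}}{1-\tau}\right),\qquad h_1(x)=\frac\pi\Lambda\cdot\frac{2\varrho\sin2\pi(\theta-x)}{1-2\varrho\cos2\pi(\theta-x)+\varrho^2}.$$

Both functions integrate to zero and have positive part of mass one. Direct integration gives, uniformly over $\Theta$,

$$\int_0^\theta h_0=1,\qquad \int_0^\theta h_1=1-O(1/\Lambda),\qquad \|h_1\|_\infty\le\pi\sqrt n/\Lambda.$$

For constants $d>0$ and $\chi\in[0,1]$, set

$$h=(1-\chi)h_0+\chi h_1,\qquad f^\pm=f_\theta\pm dn^{-1/2}h.$$

For large $n$, both densities belong to $\mathcal F_\zeta$, and

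$$F^\pm(\theta)=\tau\pm(d-o(1))n^{-1/2}.$$

Near $\theta$, both densities are bounded by a constant $f_\zeta$ that tends to $f_0(Q_0)$ as $\zeta\downarrow0$.

Suppose that a protocol achieves half-width $\delta\le d'/(f_\zeta\sqrt n)$ for a fixed $d'<d$. For large $n$, the two quantiles then lie on opposite sides of $\theta$, each at distance greater than $\delta$. Comparing $\widehat Q$ with $\theta$ gives

$$\mathrm{TV}\big(\mathcal L_+(W_n),\mathcal L_-(W_n)\big)\ge1-2\alpha\qquad\text{for every }\theta\in\Theta.\tag{9}$$

**One inquiry can be aimed at few locations.** If $g=1$, put $\bar g=1$. Otherwise fix $\bar g\in(g,1)$. For measurable $\psi:[0,1]\to[0,1]$, call $\psi$ *aimed at $\theta$* if $|\int\psi h_1|>\bar g$. When $\bar g=1$, this never happens. When $\bar g<1$, we claim that

$$\operatorname{Leb}\{\theta:\psi\text{ is aimed at }\theta\}\le Cn^{-\gamma-c}\tag{10}$$

for constants $C,c>0$ independent of $\psi$.

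This is Zygmund's inequality (Zygmund, 1959, Chapter VII), whose short proof we recall. The function

$$\Omega(z)=\int_0^1\frac{e^{2\pi ix}+z}{e^{2\pi ix}-z}\,\psi(x)\,dx$$

is analytic in the unit disc and has real part in $[0,1]$. Also $\Omega(0)$ is real, and

$$\int\psi h_1=\frac\pi\Lambda\operatorname{Im}\Omega(\varrho e^{2\pi i\theta}).$$

For $0<\lambda<\pi$, apply the mean value property to the real parts of $\exp(\pm i\lambda(\Omega-\frac12))$. Since $\cos(\lambda(\operatorname{Re}\Omega-\frac12))\ge\cos(\lambda/2)$, we obtain

$$\int_0^1\exp\big(\lambda|\operatorname{Im}\Omega(\varrho e^{2\pi i\theta})|\big)\,d\theta\le\frac2{\cos(\lambda/2)}.$$

By Markov's inequality, the measure in (10) is at most $Cn^{-\lambda\bar g/(2\pi)}$. Since $\bar g>2\gamma$, taking $\lambda$ close to $\pi$ proves (10).

**Information in the other inquiries.** Let $\Gamma_*=\Gamma_0$ for part (a) and $\Gamma_*=\Gamma$ for part (b). Define $I$ and $\chi$ by

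$$I^{-1/2}=\sigma_\tau+\frac{1/\bar g-1}{\Gamma_*},\qquad \chi=\frac{\sqrt I}{\bar g\Gamma_*}.$$

Because $\Gamma_*\sigma_\tau\ge1$, we have $\chi\in(0,1]$. Moreover,

$$\chi\bar g=\sqrt I/\Gamma_*,\qquad 1-\chi+\chi\bar g=\sqrt I\,\sigma_\tau.\tag{11}$$

Let $a_L$ and $a_R$ be the conditional means of $\psi(X)$ under $f_\theta$, given $X\le\theta$ and $X>\theta$ respectively. Put $\bar a=\tau a_L+(1-\tau)a_R$. If $\psi$ is not aimed at $\theta$, then

$$\Big|\int\psi h\Big|\le T(a_L,a_R):=(1-\chi)|a_L-a_R|+\chi\bar g.$$

*Part (a).* For a binary inquiry $\psi=\mathbf 1_C$, the Fisher information in direction $h$ is

$$\frac{r^2(\int\psi h)^2}{\pi_C(1-\pi_C)},\qquad \pi_C=\frac{1-r}2+r\bar a.$$

On the square $(a_L,a_R)\in[0,1]^2$, the function $rT$ is convex and $\sqrt{I\pi_C(1-\pi_C)}$ is concave. By (11), they agree at all four corners. Hence every inquiry that is not aimed at $\theta$ has information at most $I$. Every inquiry has information at most $r^2/v_0\le\Gamma^2$.

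For $\xi>0$, call $(t,w)$ exceptional at $\theta$ if its random inquiry is aimed at $\theta$ with probability greater than $\xi$. By data processing, every other transition has information at most $I+\Gamma^2\xi$.

*Part (b).* For a general transition, discard outcomes of probability zero and write

$$P_t(y\mid w,x)=\nu_y(1+\Gamma\psi_y(x)),\qquad 0\le\psi_y\le1,\qquad\sum_y\nu_y\le1.$$

Its information in direction $h$ is

$$\sum_y\nu_y\frac{\Gamma^2(\int\psi_yh)^2}{1+\Gamma\bar a(y)}.$$

We claim that on $[0,1]^2$,

$$\frac{\Gamma^2T(a_L,a_R)^2}{1+\Gamma\bar a}\le I\big\{(1-\tau)(1+\Gamma a_L)+\tau(1+\Gamma a_R)\big\}.\tag{12}$$

The left side is convex and the right side is affine, so it suffices to check the corners. Use (11) and the identity

$$\Gamma^2\sigma_\tau^2=(1+\Gamma\tau)(1+\Gamma(1-\tau)).$$

They give equality at $(0,0)$, $(1,0)$ and $(0,1)$. At $(1,1)$, the inequality reads $I/(1+\Gamma)\le I(1+\Gamma)$. This proves (12).

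Transition probabilities sum to one, so

$$\sum_y\nu_y(1+\Gamma a_L(y))=\sum_y\nu_y(1+\Gamma a_R(y))=1.$$

By (12), the outcomes that are not aimed at $\theta$ contribute at most $I$ in total. Call $(t,w)$ exceptional at $\theta$ if the aimed outcomes have total $\nu$-weight greater than $\xi$. Again, every other transition has information at most $I+\Gamma^2\xi$.

**Conclusion.** In both cases, (10) and Markov's inequality show that a given pair $(t,w)$ is exceptional on a set of $\theta$ of measure at most $Cn^{-\gamma-c}/\xi$. There are at most $n^{3/2+\gamma}$ pairs. Hence some $\theta\in\Theta$ has $N_*=O(n^{3/2-c})$. When $\bar g=1$, we have $N_*=0$.

Since $|\int\psi h|\le1$, all scores are bounded by $d\Gamma/\sqrt n$. Lemma 3.7 therefore applies with $\mu^2=d^2(I+\Gamma^2\xi)$. If (9) holds for infinitely many $n$, then

$$\sqrt{d^2(I+\Gamma^2\xi)+v}\ge z_{1-\alpha}\qquad\text{for all }\xi,v>0.$$

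This is impossible when $d<z_{1-\alpha}/\sqrt I$. It follows that

$$\liminf_n\sqrt n\,\delta\big(n,\lfloor n^{1/2+\gamma}\rfloor,\zeta\big)\ge\frac{z_{1-\alpha}}{f_\zeta\sqrt I}.$$

Let $\bar g\downarrow g$ if $g<1$, and then let $\zeta\downarrow0$. This proves both lower bounds. ∎

### A.6 Proof of Theorem 3.6

The upper bound is the case $a=2$ in Appendix A.2.

For the lower bound, fix $d>0$ and put $\eta=d/\sqrt n$. With $\Theta$ and $f_\theta$ as in Appendix A.5, take

$$f^\pm=f_\theta\pm\frac\zeta2\left(\mathbf 1_{(\theta-\eta,\theta]}-\mathbf 1_{(\theta,\theta+\eta]}\right)\in\mathcal F_\zeta.$$

The two quantiles lie on opposite sides of $\theta$, at distance at least $c\eta$, where $c>0$ depends only on $\zeta$ and $f_0$. All scores are $O(n^{-1/2})$. A half-line whose endpoint lies outside $[\theta-\eta,\theta+\eta]$ has score zero.

Call $(t,w)$ exceptional at $\theta$ if its random endpoint falls in that interval with probability greater than $\xi$. This happens on a set of $\theta$ of measure at most $2\eta/\xi$. Hence some $\theta\in\Theta$ has

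$$N_*=O(\sqrt n\,S_n)=o(n^{3/2}).$$

The other pairs satisfy the condition of Lemma 3.7 with $\mu^2\le C\xi$, where $C$ does not depend on $\xi$. Taking $\xi$ and $v$ small makes the total variation distance less than $1-2\alpha$ for large $n$.

The testing argument for (9) now gives $\delta(n,S_n,\zeta)\ge cd/\sqrt n$ for large $n$. Since $d$ was arbitrary, the theorem follows. ∎
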